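# The Large-System Limit of Stagewise Orthogonal Matching Pursuit for Incoherent Tight Frames and Related Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho, Tsaig, Drori and Starck gave a large-system limit for Stagewise Orthogonal Matching Pursuit (StOMP) when the columns of the $n\times N$ matrix $\Phi$ are independent random unit vectors and the $k$ nonzeros of the signal are $\pm1$. We extend the limit to matrices that need not be random at all.

We assume that the powers of $\Phi^T\Phi$ are entrywise close to multiples of the identity, and that its spectrum is bounded and has a limit $\mu$ with a gap above zero. The signal has a random support and iid symmetric amplitudes with a finite third moment. There is no noise, and $k,n,N$ grow in proportion. For any fixed number of stages, and until the active set reaches size $(1-o(1))n$, we prove that the residual norms, the detection counts and the joint distribution of the matched filter outputs converge. The limits depend on $\Phi$ only through $\mu$.

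In particular, real partial Fourier matrices, partial Hadamard matrices, Dirac–Fourier pairs and uniform random projections share one limit. We give it as an explicit recursion, and it differs from the Gaussian one. The main step is an invertibility estimate for a linear number of columns chosen from the data, which allows exact, unregularized least squares at every stage.

**Keywords:** compressed sensing, stagewise regression, large-system limit, phase diagram, tight frames, universality.

## 1 Introduction

StOMP looks for a sparse solution of $y=\Phi x_0$ by alternating hard thresholding with least squares. It was introduced by Donoho, Tsaig, Drori and Starck [6]. Their main theorem says that, over a fixed number of stages, the normalized residual and the numbers of true and false detections converge in probability. It concerns one problem suite: the uniform spherical ensemble (USE), amplitudes $\pm1$, and constant false alarm rate (CFAR) thresholds. For Fourier and Hadamard matrices, where the algorithm is fastest, they offered experimental evidence.

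Limit theorems for such matrices have since been proved for first-order methods [7, 8, 10, 17] and for $\ell_1$ minimization [4]. These do not cover StOMP, whose stages solve unregularized least-squares problems on a linear number of data-dependent columns. Structured matrices give no uniform control of such problems. For example, the Dirac–Hadamard pair $[I\ H]$ with $n=4^i$ has $2\sqrt n$ linearly dependent columns. Moreover, one tiny singular value is invisible in a limiting spectral distribution, yet it could change the projection of $y$ macroscopically.

We show that this does not happen. Under the assumptions of Section 2, and for a fixed number of stages, we prove three results.

- **Theorem 1** gives the large-system limit for a class of matrices that contains the USE and all tight frames of coherence $N^{-1/2+o(1)}$ with unit columns. It allows arbitrary positive thresholds and symmetric amplitudes with a finite third moment. It holds until the active set reaches size $(1-o(1))n$.
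- **Theorem 2** evaluates the limit for tight frames. The resulting phase diagram is common to all these frames, and can differ from that of the USE.
- **Theorem 3** is the invertibility estimate on which the other two rest.

Section 2 fixes the setting and Section 3 states the limit theorem. Section 4 describes the limit, and Section 5 states the invertibility estimate. Section 6 discusses earlier work. The main proofs are in the appendices.

## 2 Preliminaries

Throughout, $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. An event holds *whp* if its probability tends to 1. For random vectors, $v\approx v'$ means that $\|v-v'\|/\sqrt N\to0$ in probability. Norms of vectors are Euclidean, and norms and inner products of random variables are those of $L^2$. Functions and products act on vectors coordinatewise.

### 2.1 The Procedure

Start from $r_0=y$ and $I_0=\emptyset$. Stage $s$ computes

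$$c_s=\Phi^Tr_{s-1},\qquad \sigma_s=\|r_{s-1}\|/\sqrt n,\qquad I_s=I_{s-1}\cup\{j:|c_s(j)|>t_s\sigma_s\}.$$

It then takes any minimizer $\hat x_s$ of $\|y-\Phi x\|$ among vectors supported in $I_s$, and sets $r_s=y-\Phi\hat x_s$. The $t_s$ are positive constants. They may be replaced by data-dependent values that converge to these constants in probability.

### 2.2 Matrices

Write $G=\Phi^T\Phi$. A sequence of real matrices $\Phi$ is *admissible with spectrum $\mu$* if there are positive semidefinite matrices $G'$ with $\|G-G'\|_{op}\to0$ that satisfy two conditions.

- **(M1)** $\|G'\|_{op}$ is bounded, and the eigenvalue distribution of $G'$ converges to $\mu$. Here $\mu\{0\}=1-\delta$, and $\mu((0,2\lambda_0))=0$ for some $\lambda_0>0$.
- **(M2)** For every $i\ge1$ and $\epsilon>0$, the largest entry of $G'^i-N^{-1}\mathrm{tr}(G'^i)I$ in absolute value is $O(N^{-1/2+\epsilon})$.

Condition (M2) is taken from Dudeja, Sen and Lu [8]. We fix a bound $\Lambda$ for $\|G\|_{op}$ and $\|G'\|_{op}$. Random matrices that are independent of $x_0$ and almost surely admissible are covered by conditioning. There are two main families of examples.

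*Incoherent tight frames.* Suppose that $\Phi\Phi^T=(N/n)I$ and that the entries of $G-I$ are $O(N^{-1/2+\epsilon})$ for every $\epsilon>0$. Since $G^i=(N/n)^{i-1}G$, the sequence is admissible, and $\mu$ has mass $\delta$ at $1/\delta$. Examples are real equiangular tight frames and pairs $[I\ F]$, where $F$ is orthogonal with entries $O(N^{-1/2})$. After scaling by $\sqrt{N/n}$, so are $n$ random rows of a Hadamard, cosine or real Fourier matrix (by Hoeffding's inequality), and uniform random projections [8, Section 2].

*Independent entries.* Matrices with iid $N(0,1/n)$ or $\pm1/\sqrt n$ entries are admissible, with $\mu$ the Marchenko–Pastur law [8, Section 2]. So is the USE, because normalizing the columns of a Gaussian matrix changes $G$ by $o(1)$ in norm.

### 2.3 Signals

The support $I_*$ of $x_0$ is a uniformly random $k$-set. The amplitudes are iid from a fixed symmetric law with a finite third moment and no atom at zero. Let $X$ equal such an amplitude with probability $\rho\delta$, and zero otherwise.

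Write $X=\varphi(\Xi)$, where $\Xi$ is standard normal and $\varphi$ is odd and nondecreasing. Let $\xi\sim N(0,I_N)$. We may construct $x_0$ from $\varphi(\xi)$ by adding or deleting $o_P(N)$ nonzeros at random positions. Then

$$x_0\approx\varphi(\xi),\qquad 1_{I_*}\approx1_{\{\varphi(\xi)\ne0\}}.\tag{2.1}$$

## 3 The Large-System Limit

### 3.1 Limit Quantities

From $\mu$, the law of $X$ and the thresholds, Section 4 constructs random variables $C_s,\hat X_s$ and constants $\bar\sigma_s$. Put

$$\mathcal U_s=\{|C_u|\le t_u\bar\sigma_u\text{ for all }u\le s\},\qquad \mathcal I_s=\mathcal U_s^c,\qquad p_s=P(\mathcal I_s).$$

Thus $\mathcal U_s$ is the event that a typical coordinate is still unselected, and $p_0=0$.

**Theorem 1 (Large-System Limit).** *Let $\Phi$ be admissible with spectrum $\mu$, let $x_0$ be as in Section 2.3, and let $y=\Phi x_0$. For every fixed $s\ge1$ with $p_{s-1}<\delta$, the quantities $C_s$ and $\bar\sigma_s>0$ are well defined, and the following hold.*

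*(a) In probability,*

$$\sigma_s\to\bar\sigma_s,\qquad |I_s|/N\to p_s,\qquad |I_*\setminus I_s|/k\to P(\mathcal U_s\mid X\ne0)>0.$$

*(b) The empirical distribution of $(x_0(j),c_1(j),\dots,c_s(j))$, $j\le N$, converges in probability to the law of $(X,C_1,\dots,C_s)$ in the Wasserstein distance $W_2$. If $p_s<\delta$, that of $(x_0(j),\hat x_s(j))$ converges weakly, in probability, to the law of $(X,\hat X_s)$.*

*(c) There are constants $a_u$ and a nondegenerate centered Gaussian vector $(\Gamma_1,\dots,\Gamma_s)$, independent of $X$, such that*

$$C_u=(a_uX+\Gamma_u)1_{\mathcal U_{u-1}},\qquad u\le s.$$

The proof is in Appendix C. If $p_s\ge\delta$, the active set has at least $(1-o_P(1))n$ elements, and we make no claim about later stages.

### 3.2 The Phase Diagram

Fix $S$ and $\eta\in(0,1)$. Following [6, Section 6.4], call a run *successful* if some stage $s\le S$ has $|I_*\setminus I_s|\le\eta k$ and $|I_s|\le(1-\eta)n$. Define

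$$\Delta=\min_{s\le S,\ p_{s-1}<\delta}\ \max\Big\{P(\mathcal U_s\mid X\ne0)-\eta,\ \frac{p_s}{\delta}-(1-\eta)\Big\}.$$

**Corollary 3.1.** *Under the assumptions of Theorem 1, the probability of success tends to 1 if $\Delta<0$, and to 0 if $\Delta>0$.*

**Proof.** Apply Theorem 1(a). Once $p_s\ge\delta$, all later active sets are too large whp. □

The spectrum matters. For the USE and for tight frames alike, $C_1=X+\Gamma_1$ and $\bar\sigma_1^2=EX^2/\delta$. However, $\mathrm{Var}\,\Gamma_1=\mathrm{Var}_\mu(\lambda)\,EX^2$ equals $\bar\sigma_1^2$ for the USE and $(1-\delta)\bar\sigma_1^2$ for tight frames. So the agreement between random projections and the USE reported in [6, Section 8.4] is not exact.

For instance, take amplitudes $\pm1$, $\delta=1/2$, $\rho=0.1$, $t_1=0.6$ and $\eta=0.01$. For the USE, false alarms alone give $p_1>0.52$, and StOMP fails whp. For tight frames, $p_1<0.43$ and the missed fraction is below $0.001$, so it succeeds whp.

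### 3.3 The Spherical Ensemble

In the setting of [6], the restriction on $p_s$ holds automatically.

**Corollary 3.2.** *For the USE with a constant threshold $t$ satisfying $P\{|N(0,1)|>t\}=\alpha:=(\delta-\rho\delta)/(S(1-\rho\delta))$, we have $p_s<\delta$ for all $s\le S$.*

**Proof.** Let $j\notin I_*$. Until $j$ is selected, the run agrees with the run in which column $j$ is deleted. The residuals of that run are independent of column $j$, so $P\{j\in I_S\}\le S\alpha+o(1)$. If $p_{s-1}<\delta$, Theorem 1(a) then gives $P(\mathcal I_s,X=0)\le\delta-\rho\delta$ and $P(\mathcal I_s,X\neq0)<\rho\delta$. Induct on $s$. □

The quantities in [6, Theorem 1] are ratios of the counts and norms in Theorem 1(a). Their convergence is therefore a special case of our theorem. We do not use the formulas for the limits given in [6].

## 4 The Conditioned Gaussian Limit

### 4.1 Tight Frames

**Theorem 2.** *Suppose that $\mu$ has mass $\delta$ at $1/\delta$. There are independent standard normals $\zeta_1,\zeta_2,\dots$, independent of $X$, such that*

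$$\bar\sigma_1^2=EX^2/\delta,\qquad C_1=X+\sqrt{1-\delta}\,\bar\sigma_1\zeta_1,$$

*and the following holds whenever $p_s<\delta$. Put $Y=(X,\delta C_1,\dots,\delta C_s)^T$ and $H=E[YY^T1_{\mathcal U_s}]$. Then $H$ is invertible, and*

$$\frac{\delta-p_s}{\bar\sigma_{s+1}^2}=\delta^2(1-p_s)\,\mathbf 1^TH^{-1}\mathbf 1-\frac{1-\delta}{\bar\sigma_s^2},\tag{4.1}$$

$$C_{s+1}=\big(\delta\bar\sigma_{s+1}^2\mathbf 1^TH^{-1}Y+\omega\zeta_{s+1}\big)1_{\mathcal U_s},\qquad \omega^2=\frac{(1-\delta)\bar\sigma_{s+1}^2}{(1-p_s)^2}\Big(1-\frac{\bar\sigma_{s+1}^2}{\bar\sigma_s^2}\Big).\tag{4.2}$$

Appendix D derives this from the general recursion, which we now describe.

### 4.2 The Limit Operator

Take a probability space whose coordinates are independent standard normals: $\Xi$, together with countably many infinite blocks. Let $\mathcal Z^{(i)}$ be the closed linear span of block $i\ge1$, and let $\mathcal Z=\bigoplus_i\mathcal Z^{(i)}$.

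Let $\mathcal H$ consist of the square-integrable variables that are odd under a sign change of all coordinates. Put $\mathcal F=\mathcal H\ominus\mathcal Z$. Let $\mathcal F_i$ consist of the members of $\mathcal F$ that depend only on $\Xi$ and the first $i$ blocks, with $\mathcal F_{-1}=0$. The union of the $\mathcal F_i$ is dense in $\mathcal F$.

Call $g$ *centered* if $\int g\,d\mu=0$, and let $L_0^2(\mu)$ be the space of centered functions. For each $i\ge0$, identify $L^2_0(\mu)\otimes(\mathcal F_i\ominus\mathcal F_{i-1})$ with $\mathcal Z^{(i+1)}$ by a unitary map. Identify $1\otimes f$ with $f$. This gives

$$\mathcal H=L^2(\mu)\otimes\mathcal F.$$

Let $\mathsf G$ be multiplication by $\lambda$ in the first factor. Concretely, for centered $g$ and $f\in\mathcal F$, the variables $g(\mathsf G)f$ are jointly Gaussian and independent of $\Xi$, with covariances $\int gg'\,d\mu\cdot\langle f,f'\rangle$.

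**Lemma 4.1.** *Let $\mathcal Z'$ be a closed subspace of $\mathcal Z$, and let $W\in\mathcal Z\ominus\mathcal Z'$. Let $\theta$ be a bounded, even, mean-zero function of $(\Xi,\mathcal Z')$. Then $\theta W\in\mathcal F$, it is orthogonal to every square-integrable function of $(\Xi,\mathcal Z')$, and $\|\theta W\|=\|\theta\|\|W\|$.*

**Proof.** If $Z'\in\mathcal Z$ is orthogonal to $W$, then $W$ is independent of $(\Xi,\mathcal Z',Z')$. Hence $E\theta WZ'=0$, and also $E\theta W^2=0$. The other claims follow from the same independence. □

### 4.3 The General Recursion

The limit is StOMP run on $\mathsf G$. Start from $\hat X_0=0$ and $f_0=X$, and set

$$C_s=\mathsf G(X-\hat X_{s-1}),\qquad \bar\sigma_s^2=\langle X-\hat X_{s-1},C_s\rangle/\delta,$$

$$\mathcal K_s=L^2(\mu)\otimes\mathrm{span}(f_0,\dots,f_{s-1}),\qquad \mathcal Z_s=\mathcal K_s\cap\mathcal Z.$$

Suppose that $0<p=p_s<\delta$. Let $\gamma>0$ be the unique solution of $\int\lambda/(\lambda+\gamma)\,d\mu=p$, and put

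$$m=\frac{1-p}{\gamma},\qquad g(\lambda)=\frac1{\lambda+\gamma}-m,\qquad \theta=\gamma\Big(\frac{1_{\mathcal I_s}}{p}-\frac{1_{\mathcal U_s}}{1-p}\Big).$$

Both $g$ and $\theta$ have mean zero. The least-squares step has three parts.

1. Find $h\in\mathcal K_s$ such that $f^\circ=p^{-1}1_{\mathcal I_s}\mathsf G(X-h)-m^{-1}1_{\mathcal U_s}h$ is orthogonal to $\mathcal K_s$.
2. Find $W\in\mathcal Z\ominus\mathcal Z_s$ such that $W=g(\mathsf G)(f^\circ+\theta W)$.
3. Put $f_s=f^\circ+\theta W$ and $\hat X_s=h+(\mathsf G+\gamma)^{-1}f_s$.

Appendix C shows that both equations have unique solutions, and that the first reduces to a finite linear system. The variable $W$ is Gaussian and independent of everything before it. Its variance is $\|g\|^2\|f^\circ\|^2/(1-\|g\|^2\|\theta\|^2)$, where $\|g\|$ is the norm in $L^2(\mu)$.

Expanding part 3 gives

$$\hat X_s=h+mf_s+W,\qquad C_{s+1}=\mathsf G(X-h)-pf_s+\gamma W.\tag{4.3}$$

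Hence $\hat X_s=0$ on $\mathcal U_s$ and $C_{s+1}=0$ on $\mathcal I_s$. These are the normal equations. On $\mathcal U_s$ we also have

$$f_s=-(h+W)/m,\qquad C_{s+1}=\mathsf G(X-h)+(ph+W)/m.\tag{4.4}$$

## 5 Invertibility on the Selected Columns

### 5.1 Programs

A *program* is a finite list of variables

$$Z_i=g_i(\mathsf G)\,\phi_i(\Xi,Z_1,\dots,Z_{i-1}).$$

Here $g_i$ is a centered polynomial, and $\phi_i$ is an odd, $C^1$, Lipschitz function whose displayed value lies in $\mathcal F$. The *run* of the program is the list of vectors $z_i=g_i(G)\phi_i(\xi,z_1,\dots,z_{i-1})$. Programs can be concatenated.

A linear combination of the variables of a program is called *simple*. Its run is an odd function of $\xi$. We say that it has *cost* at most $L$ if this function is $L$-Lipschitz for every $N$.

Call $V\in\mathcal Z$ *tame* if, for some $A$ and every $\epsilon\le1/2$, it lies within $\epsilon$ of a simple variable of cost at most $\exp(A\log^A(1/\epsilon))$.

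**Lemma 5.1.** *Let $\Phi$ be admissible. To each square-integrable variable $Y$ one can attach random vectors $[Y]\in\mathbf R^N$ with the following properties.*

*(i) If $Y$ is a Lipschitz function of $\Xi$ and a program, then $[Y]\approx$ the same function of $\xi$ and the run. Also $[\phi(\Xi)]\approx\phi(\xi)$ for all square-integrable $\phi$.*

*(ii) The empirical distribution of the rows of $([Y_1],\dots,[Y_d])$ converges in probability, in $W_2$, to the law of $(Y_1,\dots,Y_d)$.*

*(iii) $G[Y]\approx[\mathsf GY]$ for $Y\in\mathcal H$.*

This follows from the state evolution theorem of [8]; see Appendix A. By (ii), the map $Y\mapsto[Y]$ commutes, up to $\approx$, with functions that have linear growth and are almost surely continuous at their arguments.

### 5.2 The Estimate

**Theorem 3.** *Let $\Phi$ be admissible, and let $F=(\Xi,V_1,\dots,V_d)$ with each $V_i$ tame. Let $O\subset\mathbf R^{d+1}$ be open and symmetric, with $1-\delta<P\{F\in O\}<1$. Let $I$ be any random index set with $1_I\approx[1_{\{F\notin O\}}]$.*

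*There is a constant $A$ such that, for each sufficiently small fixed $q>0$, whp every $w$ supported in $I$ satisfies*

$$\sum_j\min(w_j^2,1)\ge qN\quad\Longrightarrow\quad\|\Phi w\|^2\ge\frac{qN}{\beta(q)},\qquad \beta(q)=\exp\big((\log\log(1/q))^A\big).$$

The theorem permits sparse null vectors, and it allows $o(N)$ elements of $I$ to be chosen adversarially. The slow growth of $\beta$ is what lets us control the sparse part of a least-squares solution in Appendix C.

The proof, in Appendix B, compares $\xi$ with a noisy copy. At a suitable noise level, the copy confines any offending $w$ to a short list of candidates. Given the copy, each candidate is exponentially unlikely to be supported in $I$.

## 6 Related Work

### 6.1 Greedy Pursuit

The large-system viewpoint and the idea of a conditioned Gaussian limit come from [6]. Tropp and Gilbert [15] and Fletcher and Rangan [9] analyzed Orthogonal Matching Pursuit for Gaussian matrices with $n$ of order $k\log N$. All of these arguments rely on independent columns.

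### 6.2 State Evolution

State evolution for message passing originates in [2, 5]. The use of a convergent iteration to identify an implicitly defined limit is familiar from [1, 2]. Our part 2 in Section 4.3 is the fixed point of an orthogonal, or vector, message passing iteration [12, 14].

Universality for such iterations was proved in [7, 8, 17]; see also [10]. The closest work is [8], which supplies our main external input. Its theorem on estimators assumes strong convexity. Celentano, Cheng, Pananjady and Verchand [3] treat iterations whose steps solve optimization problems, for Gaussian matrices and strongly convex penalties.

### 6.3 Structured Matrices

Haikin, Zamir and Gavish [11] observed MANOVA spectra for independently chosen subsets of deterministic frames. Chen, Zhang, Ji, Dong and Liu [4] proved that $\ell_1$ minimization has the Gaussian phase transition under a delocalization condition on the row space. They too must control all null vectors, and they do so by thinning an independent random support. Our sets are computed from the matrix and the data, so we perturb the signal instead.

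The counting in Appendix B encodes a witness by the small fragment that a random set fails to cover. This idea is borrowed from Park and Pham [13].

## 7 Summary

For admissible matrices and symmetric random signals, a fixed number of StOMP stages has a limit that depends on the matrix only through its spectrum, until the active set fills the measurement space. Incoherent tight frames follow (4.1)–(4.2). The results concern noiseless real data and approximate recovery. They give no rate of convergence and do not cover a number of stages that grows with $N$.

# Appendices

## A: Programs and Tame Variables

We use the following special case of [8, Theorem 2].

**Theorem A (Dudeja, Sen and Lu).** *Let $\Psi_1,\dots,\Psi_T$ be deterministic symmetric matrices of bounded norm, with $N^{-1}\mathrm{tr}\,\Psi_i\Psi_j\to\Omega_{ij}$. Suppose that the entries of $\Psi_i$ and of $\Psi_i\Psi_j-N^{-1}\mathrm{tr}(\Psi_i\Psi_j)I$ are uniformly $O(N^{-1/2+\epsilon})$ for every $\epsilon>0$. Let $\Sigma$ be a diagonal matrix of iid uniform signs. Independently, let the rows of $\xi$ be iid copies of a Gaussian vector $\Xi$. For Lipschitz $\phi_i$, put*

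$$z_i=\Sigma\Psi_i\Sigma\,\phi_i(\xi,z_1,\dots,z_{i-1}).$$

*Define centered jointly Gaussian $Z_i$, independent of $\Xi$, by $EZ_iZ_j=\Omega_{ij}E\phi_i\phi_j$, with $\phi_i$ evaluated at $(\Xi,Z_1,\dots,Z_{i-1})$. If $EZ_j\phi_i=0$ for all $i,j$, then the empirical distribution of the rows of $(\xi,z_1,\dots,z_T)$ converges in probability, in $W_2$, to the law of $(\Xi,Z_1,\dots,Z_T)$.*

For centered $g$ and $Y\in\mathcal H$, write $\mathsf T_gY=g(\mathsf G)\Pi_{\mathcal F}Y$, where $\Pi$ denotes orthogonal projection. Then $\|\mathsf T_gY\|\le\|g\|\|Y\|$. Let $\|g\|_\infty$ denote the supremum of $|g|$ on $[0,\Lambda]$.

**Lemma A.1.** *Let $V_1,\dots,V_d$ be simple, of cost at most $L\ge1$. Let $\phi$ be odd, $C^1$ and $M$-Lipschitz, and let $g$ be a centered polynomial. Then $\mathsf T_g\phi(\Xi,V)$ is simple, of cost at most $(2d+1)\|g\|_\infty ML$.*

**Proof.** Gaussian integration by parts gives $\Pi_{\mathcal F}\phi(\Xi,V)=\phi(\Xi,V)-\sum_i(E\partial_i\phi)V_i$, where $\partial_i$ differentiates in $V_i$. The coefficients are at most $M$ in absolute value. Append this function to the program. □

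**Proof of Lemma 5.1.** First consider a program. By (M1) and (M2), the matrices $\Psi_i=g_i(G')-N^{-1}\mathrm{tr}(g_i(G'))I$ satisfy the hypotheses of Theorem A, with $\Omega_{ij}=\int g_ig_j\,d\mu$.

Since the $\phi_i$ are odd, the vectors $\Sigma z_i$ obey the same recursion without $\Sigma$, with input $\Sigma\xi$. This input has the law of $\xi$. Also $\|\Psi_i-g_i(G)\|_{op}\to0$. So the averages of even test functions over the run, including second moments, have the required limits.

The average of an odd Lipschitz test function has mean zero. It has variance $O(1/N)$ by the Gaussian Poincaré inequality. This proves $W_2$ convergence for runs.

Next, simple variables are dense in $\mathcal Z$. Indeed, suppose that their closure contains the first $i$ blocks. Then each $f\in\mathcal F_i$ is a limit of odd smooth Lipschitz functions of $\Xi$ and simple variables. By Lemma A.1, the closure contains block $i+1$.

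Thus every square-integrable $Y$ is a limit of Lipschitz functions $Y_i$ of $\Xi$ and a program. Their runs $y_i$ satisfy $\|y_i-y_j\|/\sqrt N\to\|Y_i-Y_j\|$ in probability. Put $[Y]=y_{i(N)}$, where $i(N)\to\infty$ so slowly that, for each fixed $j$,

$$\|[Y]-y_j\|/\sqrt N\le\|Y-Y_j\|+o_P(1).$$

Claims (i) and (ii) follow by approximation, with the law of large numbers for functions of $\Xi$ alone. The same approximation gives $[g(\mathsf G)f]\approx g(G)[f]$ for polynomials $g$ and $f\in\mathcal F$. Such variables span a dense subspace of $\mathcal H$, which proves (iii). □

Nothing here requires $\Xi$ to be scalar, and we also use these facts when it is a centered Gaussian pair. A program applied to either member of the pair is again a program. The reason is that a function of $\Xi$ and some members of $\mathcal Z$, if orthogonal to those members, is orthogonal to all of $\mathcal Z$.

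### Regular variables

Call $Y$ *regular* if there are a finite list $V$ of tame variables and a constant $A$ with the following property. For each $\epsilon\le1/2$, some $C^1$ function $\phi_\epsilon$ satisfies

$$|\phi_\epsilon|,\ |\nabla\phi_\epsilon|\le\epsilon^{-A},\qquad \|Y-\phi_\epsilon(\Xi,V)\|\le\epsilon.$$

If $Y$ is odd or even, we may give $\phi_\epsilon$ the same parity. If $Y$ is bounded, we may take the $\phi_\epsilon$ uniformly bounded. The following variables are regular.

- *Tame variables,* by truncation.
- *The variable $X$.* Truncating $\varphi$ at height $M$ gives squared error $O(1/M)$. Smoothing the resulting monotone function at scale $b$ gives squared error $O(M^2b)$.
- *Linear combinations of regular variables, and products of a regular variable with a bounded regular variable.* For a product, approximate the bounded factor to accuracy $\epsilon^{A+1}$.
- *Indicators $1_{\{|Y|\le t\}}$, when $Y$ is regular and has a bounded density.* A ramp of width $b$ gives error $O(\sqrt b+\epsilon/b)$.

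**Lemma A.2.** *Let $g$ be continuous and centered, let $Y$ be odd and regular, and let $\theta$ be bounded, even and regular. Put $W_0=0$ and $W_{i+1}=\mathsf T_g(Y+\theta W_i)$. If $W_i\to W$ at a geometric rate, then $W$ is tame. In particular, $\mathsf T_gY$ is tame.*

**Proof.** Let $b>0$ be small. Choose a centered polynomial $\tilde g$ with $\|g-\tilde g\|_\infty\le b$. Approximate $Y$ and $\theta$ within $b$ as above. Then replace the tame arguments by simple ones, accurate to a sufficiently high power of $b$.

This gives $\tilde Y$ and a uniformly bounded $\tilde\theta$, both with error $O(b)$. They are $b^{-O(1)}$-Lipschitz functions of $\Xi$ and of a fixed number of simple variables, whose cost is $\exp(\log^{O(1)}(1/b))$. Define

$$\tilde W_0=0,\qquad \tilde W_{i+1}=\mathsf T_{\tilde g}\big(\tilde Y+\tilde\theta\,b^{-1}\tanh(b\tilde W_i)\big).$$

The $W_i$ are Gaussian with bounded variances, and $\|\theta-\tilde\theta\|_{L^4}=O(\sqrt b)$. Therefore, for a constant $A$,

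$$\|W_{i+1}-\tilde W_{i+1}\|\le A\|W_i-\tilde W_i\|+A\sqrt b.$$

To reach accuracy $\epsilon$, take $O(\log(1/\epsilon))$ steps and let $b$ be a high enough fixed power of $\epsilon$. By Lemma A.1, each step multiplies the bound on the cost by $b^{-O(1)}$. The final cost is $\exp(\log^{O(1)}(1/\epsilon))$. The last assertion is the case $\theta=0$. □

### The bulk of the spectrum

**Lemma A.3.** *Let $Y$ be an even Lipschitz function of $\Xi$ and a program, with run $v$. Suppose that $P\{Y=\nu\}=0$ and $b=P\{Y<\nu\}<\delta$. Put $B=\{j:v_j<\nu\}$. Then $G_{BB}$ has $o_P(N)$ eigenvalues below $\lambda_0(\delta-b)^2/2$.*

**Proof.** We may assume $b>0$. Put $\theta=1_{\{Y<\nu\}}-b$ and $\Theta=\mathrm{diag}(1_B)-bI$. Adjoin an independent standard Gaussian input $\xi'$, with limit variable $\Xi'$. For centered polynomials $g_i$, define $Y_0=\Xi'$ and $Y_i=g_i(\mathsf G)(\theta Y_{i-1})$.

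Each $\theta Y_{i-1}$ lies in $\mathcal F$ and is orthogonal to all functions of $\Xi$ and the program. For $i=1$ this follows from independence. Whenever it holds, $Y_i$ is a member of $\mathcal Z$ orthogonal to the program variables, so Lemma 4.1 gives the next case. Consequently, for $i\ge1$,

$$N^{-1}\xi'^Tg_i(G)\Theta\cdots g_1(G)\Theta\,\xi'\to E\,\Xi'Y_i=0.$$

The matrix in this expression is bounded and independent of $\xi'$. Its normalized trace therefore tends to zero in probability. Thus $G$ and $\mathrm{diag}(1_B)$ are asymptotically free.

Let $Q$ be the spectral projection of $G$ onto $[\lambda_0,\Lambda]$. By (M1), it is approximated in normalized Hilbert–Schmidt norm by uniformly bounded polynomials in $G$, and its normalized trace tends to $\delta$. For free projections of traces $b<\delta$, the compression of the larger to the range of the smaller has spectrum in

$$\big[(\sqrt{\delta(1-b)}-\sqrt{b(1-\delta)})^2,\,1\big]\subset[(\delta-b)^2,1];$$

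see [16, Section 3.6]. Hence the limiting spectral distribution of $Q_{BB}$ is supported there. Finally, $G_{BB}\succeq\lambda_0Q_{BB}$. □

## B: Proof of Theorem 3

Put $\ell=\log(1/q)$. Throughout, $q$ is small and fixed while $N\to\infty$. The constants $\kappa,\varepsilon_0,c_0,A_0,A_1$ and those in $O(1)$ do not depend on $q$.

### Step 1: A Lipschitz cutoff

Let $D(x)$ be the distance from $x$ to the complement of $O$. Choose $\kappa,\varepsilon_0>0$ with $P\{D(F)>4\kappa\}\ge1-\delta+2\varepsilon_0$. Put $\chi=\min(1,(D/\kappa-2)_+)$, an even function.

A centered Gaussian vector $U\in\mathbf R^{d+1}$ with $E|U|^2\le2/\ell^2$ satisfies

$$P\{|U|\ge\kappa\}\le2(d+1)e^{-\kappa^2\ell^2/(4(d+1))}\le q^4.\tag{B.1}$$

Choose simple $\tilde V_i$ such that $\tilde F=(\Xi,\tilde V)$ has $E|F-\tilde F|^2\le\ell^{-2}$. Let $\tilde F_j(\xi)$ be row $j$ of its run, and let $\chi_j(\xi)=\chi(\tilde F_j(\xi))$. By tameness, we can arrange that the maps $\xi\mapsto(\tilde F_j)_j$ and $\xi\mapsto(\chi_j)_j$ have a common Lipschitz constant $L\ge1$ with

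$$\log L\le(\log\ell)^{O(1)}.$$

The error $F-\tilde F$ is Gaussian, so (B.1) gives

$$P\{\chi(\tilde F)=1\}\ge1-\delta+\varepsilon_0.\tag{B.2}$$

### Step 2: Small and large perturbations

For $\tau\ge0$, let $\xi'=e^{-\tau}\xi+\sqrt{1-e^{-2\tau}}\,\zeta$, where $\zeta$ is a standard Gaussian vector independent of everything else. The pair $(\xi,\xi')$ is exchangeable, and $P_\tau f(\xi)=E[f(\xi')\mid\xi]$ is a semigroup. For $w\in\mathbf R^N$, put

$$\alpha_j=\min(w_j^2,1),\qquad \psi_w(\tau)=N^{-1}\sum_j\alpha_jP_\tau(\chi_j^2)(\xi).$$

Set $R=(L\ell)^2$ and $\tau_i=2^i/R$. Let $J$ be the first index with $\tau_J\ge4\ell$. We claim that whp every $w$ supported in $I$ with $\sum_j\alpha_j=qN$ satisfies

$$\psi_w(0)\le q^3,\qquad\psi_w(\tau_0)\le q^3,\qquad\psi_w(\tau_J)\ge(1-\delta)q.\tag{B.3}$$

By Lemma 5.1 and (B.1), at most $(q^4+o_P(1))N$ indices $j\in I$ have $D(\tilde F_j(\xi))\ge\kappa$. This proves the first bound.

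For the second, run the program on both $\xi$ and $\xi'$, with $\tau=\tau_0$. The difference of the runs has a centered Gaussian limit, with second moment at most $2L^2\tau_0=2/\ell^2$. By (B.1), at most $(q^4+o_P(1))N$ rows move by $\kappa$ or more. Hence

$$N^{-1}\sum_{j\in I}\chi_j^2(\xi')\le2q^4+o_P(1).$$

The left side is bounded, so we may average over $\zeta$. This proves the second bound.

For the third, put $\bar\chi=E\chi(\tilde F)^2$. Runs on two independent inputs have a jointly Gaussian limit. They are uncorrelated in the limit, because changing the sign of one input changes the sign of its run and preserves the joint law. They are therefore independent in the limit, and

$$N^{-1}\sum_jE\chi_j^2\to\bar\chi,\qquad N^{-1}\sum_j(E\chi_j^2)^2\to\bar\chi^2.$$

Also, by the Lipschitz bound, the vector $(P_\tau(\chi_j^2)(\xi)-E\chi_j^2)_j$ has norm at most $2Le^{-\tau}(\|\xi\|+\sqrt N)$. So whp $(P_{\tau_J}(\chi_j^2)(\xi))_j$ lies within $q^3\sqrt N$ of $\bar\chi\mathbf 1$. Thus $\psi_w(\tau_J)\ge\bar\chi q-q^3$, and (B.2) finishes the proof of (B.3).

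### Step 3: Choice of a scale

Put $u_i=(1-\delta)qR^{i-J}$. Since $J\log R\le(\log\ell)^{O(1)}$, a suitable $A$ gives $u_0\ge q/\beta(q)\ge q^2$.

Suppose that $w$ violates the theorem. After scaling it down, we have $\sum_j\alpha_j=qN$ and $\|\Phi w\|^2\le u_0N$. By (B.3), $\psi_w(\tau_0)\le u_0$ and $\psi_w(\tau_J)\ge u_J$. Take the first $i\ge0$ with $\psi_w(\tau_{i+1})\ge u_{i+1}$. With $(\tau,u)=(\tau_i,u_i)$, we then have

$$\|\Phi w\|^2\le uN,\qquad \psi_w(0)\le u,\qquad\psi_w(\tau)\le u,\qquad\psi_w(2\tau)\ge Ru.\tag{B.4}$$

The number of scales does not depend on $N$. So it suffices to fix one pair $(\tau,u)$ and to show that the event $\mathcal B$, that some $w\in\mathbf R^N$ satisfies (B.4), has vanishing probability. This event depends only on $\xi$.

### Step 4: A short list of candidates

Draw $\xi'$ at time $\tau$. Choose $\nu\in(1/2,1)$ that is not an atom of $\chi(\tilde F)$. Put

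$$B=\{j:\chi_j(\xi')<\nu\},\qquad c_0=\lambda_0\varepsilon_0^2/2.$$

Call $\xi'$ *good* if $G_{BB}$ has at most $uN$ eigenvalues below $c_0$. By Lemma A.3 and (B.2), $\xi'$ is good whp.

Suppose that $\xi'$ is good. For $|T|\le8uN$, let $E_T$ be spanned by the eigenvectors of $G_{B\cup T,B\cup T}$ with eigenvalues below $c_0$, extended by zero to $\mathbf R^N$. By interlacing, $\dim E_T\le9uN$. Let $\mathcal N(\xi')$ consist of all vectors $z$ of the form

$$z_j=\sqrt u\,\big\lfloor\min(|v_j|,1)/\sqrt u\big\rfloor,\qquad v\in E_T,\quad|T|\le8uN.$$

For fixed $T$, the vector $z$ is determined by the membership of $v$ in at most $2N/\sqrt u$ half-spaces. In dimension at most $d'$, a family of $M\ge d'$ half-spaces yields at most $(eM/d')^{d'}$ membership patterns. There are at most $(e/(8u))^{8uN}$ sets $T$. Since $u\ge q^2$,

$$|\mathcal N(\xi')|\le\exp(A_0\ell uN).\tag{B.5}$$

Now fix $\xi\in\mathcal B$ and a witness $w$. The two averages below are $2L/\sqrt N$-Lipschitz in $\xi'$, with conditional means $\psi_w(\tau)$ and $\psi_w(2\tau)$. So, with conditional probability $1-o(1)$, uniformly in $\xi$ and $w$,

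$$N^{-1}\sum_j\alpha_j\chi_j^2(\xi')\le2u,\qquad N^{-1}\sum_j\alpha_jP_\tau(\chi_j^2)(\xi')\ge Ru/2.\tag{B.6}$$

Suppose that (B.6) holds and that $\xi'$ is good. Then $\sum_{j\notin B}\alpha_j\le8uN$. Therefore $T=\{j\notin B:|w_j|>1\}$ has at most $8uN$ elements, and $w'=w1_{B\cup T}$ satisfies $\|w-w'\|^2\le8uN$. Moreover,

$$\mathrm{dist}(w',E_T)\le\|\Phi w'\|/\sqrt{c_0}\le(1+\sqrt{8\Lambda})\sqrt{uN/c_0}.$$

Hence some $z\in\mathcal N(\xi')$ has $\|z-\sqrt\alpha\|\le A_1\sqrt{uN}$.

Write $Q_z(\xi)=(\sum_jz_j^2\chi_j^2(\xi))^{1/2}$. By (B.4), (B.6) and the triangle inequality, for small $q$,

$$Q_z(\xi)\le(A_1+1)\sqrt{uN},\qquad \big(P_\tau(Q_z^2)(\xi')\big)^{1/2}\ge\tfrac12\sqrt{RuN}.\tag{B.7}$$

Thus, with probability at least $P(\mathcal B)-o(1)$, the vector $\xi'$ is good and some $z\in\mathcal N(\xi')$ satisfies (B.7).

### Step 5: Reversing the pair

Condition on $\xi'$ instead. The list $\mathcal N(\xi')$ is now fixed, and $\xi$ is Gaussian with covariance at most the identity. Each $Q_z$ is $L$-Lipschitz, and by exchangeability its conditional second moment is $P_\tau(Q_z^2)(\xi')$.

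If the second inequality in (B.7) holds, the Poincaré inequality shows that the conditional mean of $Q_z$ is at least $\frac12\sqrt{RuN}-L$. The first inequality then requires a deviation of at least $\frac14\sqrt{RuN}$. By Gaussian concentration, its conditional probability is at most

$$\exp\big(-RuN/(32L^2)\big)=\exp(-\ell^2uN/32).$$

With (B.5), this gives

$$P(\mathcal B)\le o(1)+\exp\big((A_0\ell-\ell^2/32)uN\big).$$

The right side tends to zero once $\ell>32A_0$. □

## C: Proof of Theorem 1

We use induction on $s$. The hypothesis is that $f_0,\dots,f_{s-1}$ are nonzero orthogonal members of $\mathcal F$, and that there is a finite-dimensional space $\mathcal V_s\subset\mathcal Z_s$ with the following properties. Write $\mathcal M_s=\mathrm{span}(f_0,\dots,f_{s-1})\oplus\mathcal V_s$.

- **(H1)** Each $f_u$ is regular and is a function of $(\Xi,\mathcal V_s)$. Each member of $\mathcal V_s$ has the form $\sum_ug_u(\mathsf G)f_u$ with continuous centered $g_u$, and so is tame by Lemma A.2. Also $C_1\in\mathcal M_s$.
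- **(H2)** On $\mathcal U_{s-1}$, each $f_u$ agrees with a member of $\mathbf RX+\mathcal V_s$. Theorem 1(c) holds, with $\Gamma_1,\dots,\Gamma_s\in\mathcal V_s$.
- **(H3)** $r_{s-1}\approx\Phi[X-\hat X_{s-1}]$ and $1_{I_{s-1}}\approx[1_{\mathcal I_{s-1}}]$.

For $s=1$, take $a_1=\int\lambda\,d\mu$, $\Gamma_1=(\mathsf G-a_1)X$ and $\mathcal V_1=\mathbf R\Gamma_1$, and use (2.1).

### The thresholding step

By (H2), every pattern of threshold crossings by $a_uX+\Gamma_u$, $u\le s$, has positive probability given $X$. In particular,

$$P(\mathcal U_s,X\ne0)>0,\qquad P(\mathcal I_s\setminus\mathcal I_{s-1})>0.\tag{C.1}$$

Also $C_s\ne0$, so $\bar\sigma_s>0$, and $|C_s|$ has no atom at $t_s\bar\sigma_s$. Lemma 5.1 and (H3) now give

$$c_s\approx[C_s],\qquad\sigma_s\to\bar\sigma_s,\qquad1_{I_s}\approx[1_{\mathcal I_s}].$$

With (2.1), this proves (a) and the first part of (b).

From now on, assume $p=p_s<\delta$. Take $F=(\Xi,\Gamma_1,\dots,\Gamma_s)$, and let $O$ be the interior of

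$$\{(x,v):|a_u\varphi(x)+v_u|\le t_u\bar\sigma_u\text{ for all }u\le s\}.$$

Since $\varphi$ has only countably many discontinuities, $\{F\in O\}=\mathcal U_s$ almost surely. So Theorem 3 applies to $I_s$.

### Solving for $h$

Let $\mathsf A$ be the compression to $\mathcal K_s$ of multiplication by $1_{\mathcal I_s}$. It is self-adjoint, with $0\le\mathsf A\le1$. Part 1 of the recursion reads $\mathsf Lh=\mathsf AC_1/p$, where

$$\mathsf L=\frac{\mathsf A\mathsf G}{p}+\frac{1-\mathsf A}{m}=\mathsf G+\gamma+(\mathsf A-p)\Big(\frac{\mathsf G}p-\frac1m\Big).\tag{C.2}$$

Apply Lemma 4.1 to $1_{\mathcal I_s}-p$ and $\mathcal Z'=\mathcal V_s$. It shows that $\mathsf A=p$ on $\mathcal K_s\ominus\mathcal M_s$. Hence $\mathsf A-p$ has range in $\mathcal M_s$, and $\mathsf L$ is a finite-rank perturbation of an invertible operator. It is therefore invertible if it is injective.

Suppose that $\mathsf Lv=0$, and put $v'=v-(m/p)\mathsf Gv$. Then $v=\mathsf Av'$ and $\mathsf Gv=-(p/m)(1-\mathsf A)v'$. Thus

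$$0\le\langle v,\mathsf Gv\rangle=-(p/m)\langle\mathsf Av',(1-\mathsf A)v'\rangle\le0.$$

It follows that $\mathsf Gv=0$ and $(1-\mathsf A)v=0$. The second identity means that $v$ vanishes on $\mathcal U_s$. The vector $w=1_{I_s}[v]$ therefore satisfies $w\approx[v]$ and $\Phi w\approx0$. Theorem 3 forces $E\min(v^2,1)=0$, so $v=0$.

Thus $h$ exists and is unique. By (C.2), it lies in the finite-dimensional space $(\mathsf G+\gamma)^{-1}\mathcal M_s$. The projections of $h$ and $\mathsf Gh$ onto $\mathcal Z$ consequently have the form required in (H1). In particular, $f^\circ$ is regular.

### Solving for $W$

The variable $f^\circ$ is odd, is a function of $(\Xi,\mathcal Z_s)$, and is orthogonal to $\mathcal K_s$. Hence it lies in $\mathcal F$ and is orthogonal to $f_0,\dots,f_{s-1}$. By Lemma 4.1, the last two properties also hold for $\theta W$ whenever $W\in\mathcal Z\ominus\mathcal Z_s$.

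So $W\mapsto g(\mathsf G)(f^\circ+\theta W)$ maps $\mathcal Z\ominus\mathcal Z_s$ to itself. Its squared Lipschitz constant is

$$\|g\|^2\|\theta\|^2=\frac{\mathrm{Var}_\mu\big(\lambda/(\lambda+\gamma)\big)}{p(1-p)}.$$

This is less than 1, because $\lambda/(\lambda+\gamma)$ takes values in $[0,1)$ and has mean $p>0$. There is thus a unique fixed point $W$, and it is tame by Lemma A.2. Consequently $f_s$ and $\hat X_s$ are regular.

We next check that $f_s\ne0$. Otherwise $\hat X_s=h\in\mathcal K_s$. By (H2), $h=aX+\Gamma$ on $\mathcal U_{s-1}$ for some $\Gamma\in\mathcal Z_s$. Since $h$ vanishes on $\mathcal U_s$, (C.1) forces $\Gamma=0$ and then $a=0$.

The difference $v=\hat X_s-\hat X_{s-1}$ would thus vanish on $\mathcal U_{s-1}$, while $\mathsf Gv=C_s-C_{s+1}$ vanishes on $\mathcal I_{s-1}$. Then $\langle v,\mathsf Gv\rangle=0$, so $C_s=C_{s+1}$. But $C_{s+1}=0\ne C_s$ on $\mathcal I_s\setminus\mathcal I_{s-1}$, which contradicts (C.1).

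Therefore $W=g(\mathsf G)f_s\ne0$. Form $\mathcal V_{s+1}$ by adjoining to $\mathcal V_s$ the variable $W$ and the projections of $h$ and $\mathsf Gh$ onto $\mathcal Z$. Then (H1) holds at stage $s+1$. So does (H2), by (4.4), since $\Gamma_{s+1}$ contains the new independent term $W/m$.

### The least-squares step

It remains to prove (H3). Put

$$\tilde x=1_{I_s}[\hat X_s],\qquad\tilde r=y-\Phi\tilde x,\qquad w=\hat x_s-\tilde x.$$

By the normal equations in the limit and Lemma 5.1,

$$\tilde x\approx[\hat X_s],\qquad\tilde r\approx\Phi[X-\hat X_s],\qquad1_{I_s}\Phi^T\tilde r\approx0.\tag{C.3}$$

The vector $\Phi w=\tilde r-r_s$ is the projection of $\tilde r$ onto the span of the selected columns. Hence $\|\Phi w\|^2=\langle\tilde r,\Phi w\rangle$, and $\|\Phi w\|\le\|\tilde r\|\le A_2\sqrt N$ whp. We must show that $\Phi w\approx0$. The constants $A_2,A_3,A_4$ do not depend on $q$.

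Fix a small $q$, and put $\ell=\log(1/q)$ and $M^2=2A_2^2\beta(q)/q$. Theorem 3, applied to $w/M$, shows that whp $\sum_j\min(w_j^2/M^2,1)<qN$. With $T=\{j:|w_j|>M\}$, we get

$$|T|\le qN,\qquad\|w1_{T^c}\|^2\le2A_2^2\beta(q)N,\qquad\|\Phi(w1_T)\|\le A_3\sqrt{\beta(q)N}.$$

By (C.3), $\langle\tilde r,\Phi(w1_{T^c})\rangle=o_P(N)$. Let $\Pi_T$ project onto the span of the columns indexed by $T$. Then whp

$$\|\Phi w\|^2\le o_P(N)+A_3\sqrt{\beta(q)N}\max_{|T|\le qN}\|\Pi_T\tilde r\|.\tag{C.4}$$

The variable $X-\hat X_s$ is odd and regular. For small $\epsilon$, it is therefore within $\epsilon$ of an odd Lipschitz function of $\Xi$ and a program, whose run $v(\xi)$ is $L$-Lipschitz with $\log L\le A_4\log^{A_4}(1/\epsilon)$. Choose $\epsilon=\exp(-\ell^{1/(2A_4)})$, so that $L\le e^{A_4\sqrt\ell}$. Whp, $\|\tilde r-\Phi v(\xi)\|\le2\epsilon\sqrt{\Lambda N}$.

Since $v$ is odd, $Ev(\xi)=0$. For fixed $T$, apply the Poincaré inequality along an orthonormal basis of the range of $\Pi_T$. This gives

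$$E\|\Pi_T\Phi v(\xi)\|^2\le\Lambda L^2qN.$$

The norm on the left is a $\sqrt\Lambda L$-Lipschitz function of $\xi$, and there are at most $e^{2q\ell N}$ sets $T$. Gaussian concentration and a union bound give, whp,

$$\max_{|T|\le qN}\|\Pi_T\tilde r\|\le\sqrt{\Lambda N}\,\big(2\epsilon+4L\sqrt{q\ell}\big).$$

Substituting in (C.4), we obtain whp

$$\frac{\|\Phi w\|^2}{N}\le o_P(1)+A_3\sqrt{\Lambda\beta(q)}\,\Big(2e^{-\ell^{1/(2A_4)}}+4\sqrt\ell\,e^{A_4\sqrt\ell-\ell/2}\Big).$$

Because $\log\beta(q)=(\log\ell)^A$, the last term tends to zero as $q\to0$. Thus $\Phi w\approx0$ and $r_s\approx\tilde r$, which is (H3) at stage $s+1$.

Finally, Theorem 3 and $\Phi w\approx0$ give $N^{-1}\sum_j\min(w_j^2,1)\to0$ in probability. This proves the second part of (b). □

## D: Proof of Theorem 2

The law $\mu$ has mean 1 and variance $1/\delta-1$, which gives the first stage. Since $L^2(\mu)$ has dimension two, both $\mathcal Z_s$ and $\mathsf G\mathcal K_s$ have dimension $s$. By Theorem 1(c) and (C.1), the entries of $Y$ are linearly independent on $\mathcal U_s$. So $H$ is invertible, the $\Gamma_u$ span $\mathcal Z_s$, and the $C_u$ span $\mathsf G\mathcal K_s$.

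We have $\delta\mathsf G^2=\mathsf G$, and $\langle C_{s+1},\hat X_u\rangle=0$ for $u\le s$. Therefore

$$\langle C_{s+1},X\rangle=\langle C_{s+1},\delta C_u\rangle=\delta\bar\sigma_{s+1}^2,\qquad u\le s+1.\tag{D.1}$$

By (4.4) and (H2), $C_{s+1}=(b^TY+W/m)1_{\mathcal U_s}$ for some vector $b$. Equation (D.1) gives $Hb=\delta\bar\sigma_{s+1}^2\mathbf 1$.

The projection of $C_{s+1}$ onto $\mathcal K_s$ is $\mathsf G(X-h)$, which lies in the span of $C_1,\dots,C_s$. By (D.1) and its counterpart for $C_s$, this projection equals $(\bar\sigma_{s+1}^2/\bar\sigma_s^2)C_s$. The remaining component is $-\mathsf G(\mathsf G+\gamma)^{-1}f_s$. Hence

$$\|f_s\|^2\int\Big(\frac{\lambda}{\lambda+\gamma}\Big)^2d\mu=\bar\sigma_{s+1}^2\Big(1-\frac{\bar\sigma_{s+1}^2}{\bar\sigma_s^2}\Big).$$

On the other hand,

$$\|W/m\|^2=\frac{\|f_s\|^2\,\mathrm{Var}_\mu\big(\lambda/(\lambda+\gamma)\big)}{(1-p_s)^2}.$$

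For this two-point law, the variance is $1-\delta$ times the second moment. This proves (4.2), with $\zeta_{s+1}=W/\|W\|$.

Taking squared norms in (4.2) and using (D.1) gives

$$\bar\sigma_{s+1}^2=\delta^2\bar\sigma_{s+1}^4\mathbf 1^TH^{-1}\mathbf 1+(1-p_s)\omega^2,$$

which rearranges to (4.1). □

## References

[1] M. Bayati and A. Montanari (2012) The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* **58**.

[2] E. Bolthausen (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325**.

[3] M. Celentano, C. Cheng, A. Pananjady and K.A. Verchand (2025) State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611.

[4] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu (2026) A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.

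[5] D.L. Donoho, A. Maleki and A. Montanari (2009) Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci. USA* **106**.

[6] D.L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck (2006) Sparse solution of underdetermined linear equations by stagewise orthogonal matching pursuit. Preprint, March 2006.

[7] R. Dudeja, Y.M. Lu and S. Sen (2023) Universality of approximate message passing with semirandom matrices. *Ann. Probab.* **51**.

[8] R. Dudeja, S. Sen and Y.M. Lu (2024) Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory* **70**. Numbering follows arXiv:2208.02753, July 2023 version.

[9] A.K. Fletcher and S. Rangan (2012) Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Trans. Signal Process.* **60**.

[10] N. Gorini, C. Jones, D. Kunisky and L. Pesenti (2026) Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

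[11] M. Haikin, R. Zamir and M. Gavish (2017) Random subsets of structured deterministic frames have MANOVA spectra. *Proc. Natl. Acad. Sci. USA* **114**.

[12] J. Ma and L. Ping (2017) Orthogonal AMP. *IEEE Access* **5**.

[13] J. Park and H.T. Pham (2024) A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* **37**.

[14] S. Rangan, P. Schniter and A.K. Fletcher (2019) Vector approximate message passing. *IEEE Trans. Inform. Theory* **65**.

[15] J.A. Tropp and A.C. Gilbert (2007) Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* **53**.

[16] D.V. Voiculescu, K.J. Dykema and A. Nica (1992) *Free Random Variables*. American Mathematical Society.

[17] T. Wang, X. Zhong and Z. Fan (2024) Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* **34**.
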